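Claude

*Autonomous unpublished manuscript*

УДК 517.9
MSC 47J20, 65K15, 90C25, 90C60

# LOWER BOUNDS AND STEP-SIZE BARRIERS FOR MIRROR-PROX ALGORITHMS

**Abstract.** We study how far the Bregman version of Popov's algorithm can be improved for an $L$-Lipschitz operator and a $\sigma$-strongly convex distance generating function. First we consider deterministic methods that access the geometry only through this function and its prox mapping, without being told the norm. In high dimension, no such method guarantees a gap below $(\pi/2+o(1))L\Theta/(\sigma N)$ after $N$ evaluations of a monotone operator, where $\Theta$ is the Bregman radius. For skew-symmetric affine operators and Hilbert norms we find the exact minimax gap for every $N$. Next we consider linear multistep mirror schemes with constant coefficients, arbitrary starting points, and distance generating functions with a continuous gradient on the whole feasible set. On the same class of problems, the supremum of the values $\lambda L/\sigma$ for which some scheme with step $\lambda$ always converges is $2/\pi$. If we assume only that the primal and dual inequalities have the same nonempty solution set, it is $1/2$, and only Popov's coefficients reach it.

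**Keywords:** variational inequality, Bregman divergence, mirror-prox algorithm, lower bound, step size.

## 1. Introduction

Many equilibrium and saddle point problems are solved by methods that combine operator values with Bregman projections. Denisov, Dudar, Semenov and Vedel [1] proposed the following version of Popov's method [2]:
$$x_{n+1}=\pi_{x_n}(-\lambda Ay_n),\qquad y_{n+1}=\pi_{x_{n+1}}(-\lambda Ay_n).\tag{1}$$
Here $\pi$ is the prox mapping of a $\sigma$-strongly convex function $\varphi$. Their convergence theorem concerns pseudo-monotone $L$-Lipschitz operators and steps $\lambda<(\sqrt2-1)\sigma/L$. The passage to the limit in proofs of this type needs $\nabla\varphi$ to be continuous on the whole feasible set (see [3]). We assume this whenever we discuss convergence of iterates.

For monotone operators, Nemirovski's mirror-prox method [4] and the single-call methods of [5, 6] give the rate $O(1/N)$. The standard argument allows one step of size $\sigma/(2L)$ per operator evaluation and yields the gap $2L\Theta/(\sigma N)$. Scheme (1) remembers only one previous operator value. We ask how much can be gained from a longer memory, or from a different method altogether.

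Sharp parameter ranges are known for particular schemes; recent examples are [7, 8]. For linear differential equations, Jeltsch and Nevanlinna [9] proved a barrier for all explicit methods: the imaginary stability boundary is at most $1$ per evaluation. Complexity bounds of order $1/N$ go back to Nemirovski [10] and were proved for bilinear saddle point problems in [11]. The results [9–11] use Euclidean geometry. Dragomir, Taylor, d'Aspremont and Bolte [12] made $\varphi$ a part of the worst-case instance in relatively smooth minimization. We adopt this point of view for variational inequalities.

We prove two kinds of results.

- For deterministic methods that see the geometry only through $\varphi$ and $\pi$, we prove a lower bound in high dimension with asymptotic constant $\pi/2$. Thus the constant $2$ above can be reduced at most by the factor $4/\pi$. For skew-symmetric affine operators and Hilbert norms the bound is attained for every $N$.
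- For all linear multistep analogues of (1) with constant coefficients, we find the exact step-size barriers $2/\pi$ and $1/2$ in two classes of problems. The pseudo-monotone class lies between these two, and its own barrier is not determined exactly.

The lower bound uses the usual chain and resisting oracle arguments [10, 13]. The duality between periodic orbits and Zames–Falb multipliers [14] is also known; see [15], and [16] for cycles built from roots of unity. The new ingredients are a distance generating function that replaces the spectral norm of the chain by its mean singular value, and a Wiener–Hopf estimate that covers all schemes and all multipliers at once.

Sect. 2 fixes the notation and Sect. 3 describes the methods. Sect. 4 contains the theorems and their proofs. Sect. 5 gives two examples, and Sect. 6 lists what remains open.

## 2. Preliminaries

Let $E$ be a finite-dimensional real space with a norm $\|\cdot\|$, and let $(a,x)$ be the pairing of $E^*$ and $E$. We call the norm *Hilbert* if it comes from some inner product. The standard Euclidean norm is written $|\cdot|$.

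Let $C\subseteq E$ be closed and convex, and let $A:E\to E^*$ be $L$-Lipschitz on $C$. The problem is to
$$\text{find } x\in C \text{ such that } (Ax,u-x)\ge0\quad\forall u\in C.\tag{2}$$
Its solution set $S$ is assumed nonempty. The dual (Minty) solution set and the gap are
$$S^d=\{x\in C:\ (Au,u-x)\ge0\ \ \forall u\in C\},\qquad G(y)=\sup_{u\in C}(Au,y-u).$$
By continuity, $S^d\subseteq S$.

As in [1, 17], the function $\varphi$ is continuous and $\sigma$-strongly convex on $C$. Its subdifferential has a continuous selector $\nabla\varphi$ on $C^o=\{x\in C:\partial\varphi(x)\ne\emptyset\}$. For $x\in C^o$ put
$$d(u,x)=\varphi(u)-\varphi(x)-(\nabla\varphi(x),u-x),\qquad \pi_x(a)=\arg\min_{u\in C}\{d(u,x)-(a,u)\}.$$
Then $d(u,x)\ge\frac\sigma2\|u-x\|^2$. For $y=\pi_x(a)$ and $u\in C$, the optimality condition and the three-point identity give
$$(a,u-y)\le(\nabla\varphi(y)-\nabla\varphi(x),u-y)=d(u,x)-d(u,y)-d(y,x).\tag{3}$$

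We use three classes of problems. In each of them $C$ and $\varphi$ are arbitrary.

- $\mathcal B$ (bilinear): the norm is Hilbert and $Ax=Kx+a_0$, where $K$ is linear and $(Kx,x)\equiv0$.
- $\mathcal P$: the norm is arbitrary and $A$ is pseudo-monotone, that is, $(Ax,y-x)\ge0$ implies $(Ay,y-x)\ge0$ on $C$. This is the class of [1].
- $\mathcal M$: the norm is arbitrary and $S=S^d$.

Clearly $\mathcal B\subset\mathcal P\subset\mathcal M$.

**Remark 1.** The argument of [1] uses pseudo-monotonicity only through the equality $S=S^d$.

For $N\ge1$ put $m=N+1$. Let $T$ be the $m\times m$ matrix with $T_{k,k+1}=1$, $T_{k+1,k}=-1$ and zeros elsewhere. Its eigenvalues are $2i\cos\frac{k\pi}{N+2}$, $1\le k\le m$. Put $|T|=(T^\top T)^{1/2}$ and
$$s_N=\tfrac12\operatorname{tr}|T|=\sum_{k=1}^{N+1}\Bigl|\cos\frac{k\pi}{N+2}\Bigr|=\begin{cases}\csc\frac{\pi}{2N+4}-1,&N\text{ odd},\\[2pt] \cot\frac{\pi}{2N+4}-1,&N\text{ even}.\end{cases}$$
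In particular, $s_N=2N/\pi+O(1)$.

A *probability generating function* (p.g.f.) is a power series with nonnegative coefficients that sum to $1$. We need the Wiener–Hopf factorization of a random walk in the following form [18, Sects. XII.2 and XVIII.3]. If $(p_k)$ is a probability distribution on $\mathbb Z$ with finite positive mean, then
$$1-\sum_kp_k\zeta^k=(1-\alpha(\zeta))(1-\beta(\bar\zeta)),\qquad|\zeta|=1.\tag{4}$$
Here $\alpha$ is a p.g.f. with $\alpha(0)=0$ and $\alpha'(1)<\infty$. The power series $\beta$ has nonnegative coefficients and $\beta(1)<1$.

## 3. The Algorithms

A *black-box method* is a deterministic procedure that is given $E=\mathbb R^D$, a point $y_0\in C^o$, the constants $L,\sigma$, and a number $\Theta\ge\sup_{u\in C}d(u,y_0)$. It can make two kinds of calls.

- An *operator call* at $x\in E$ returns $Ax$.
- A *geometry call* at $(x,a)$ returns $\varphi(x)$, $\nabla\varphi(x)$ and $\pi_x(a)$, or reports that $x\notin C^o$.

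The queries and the output $\bar y$ may depend on earlier answers in any way. The method has no other information about $C$, $\varphi$ or the norm. Scheme (1) and the methods of [4–6] are of this kind.

The next method will turn out to be optimal on $\mathcal B$. Let $Q=T|T|^+$, where $|T|^+$ is the pseudoinverse. Since $T$ commutes with $|T|$, the matrix $Q$ is skew-symmetric, its spectral norm is $1$, and $Q^\top T=|T|$. We write $g_n=Ay_n$ throughout.

**Algorithm 1.** Put $z_0=0$. For $n=1,\dots,N$ let
$$\lambda_n=\frac\sigma LQ_{n,n+1},\qquad z_n=\frac\sigma L\sum_{k=1}^nQ_{k,n+1}(g_k-g_{k-1}),$$
$$y_n=\pi_{y_{n-1}}(-\lambda_ng_n+z_n-z_{n-1}).\tag{5}$$
Return $\bar y=\sum_n\lambda_ny_n/\sum_n\lambda_n$.

The vector $g_n$ cancels in (5). So the algorithm is explicit and uses only the $N$ values $g_0,\dots,g_{N-1}$.

For convergence of iterates we consider schemes with constant coefficients. Let $c(\zeta)=\sum_{j=0}^rc_j\zeta^j$ be a real polynomial with $c(1)=1$.

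**Algorithm 2.** Choose $y_{-r},\dots,y_0\in C^o$ and $\lambda>0$. For $n\ge1$ let
$$y_n=\pi_{y_{n-1}}\Bigl(-\lambda\sum_{j=0}^rc_jAy_{n-1-j}\Bigr).$$

For a class $\mathcal K$, consider all runs of Algorithm 2 on problems in $\mathcal K$ with $C^o=C$ that do not converge to a solution. The *threshold* $\mu_{\mathcal K}(c)$ is the infimum of $\lambda L/\sigma$ over these runs. Thus convergence is guaranteed whenever $\lambda<\mu_{\mathcal K}(c)\sigma/L$.

**Remark 2.** If $C=E$, eliminating $x_n$ from (1) gives Algorithm 2 with $c(\zeta)=2-\zeta$. All our examples of nonconvergence have $C=E$. They therefore do not depend on whether constraints are handled by one projection or by two.

## 4. Main Results

We begin with the hard instance. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and let $E_k=\operatorname{span}(e_1,\dots,e_k)$, $E_0=\{0\}$. Put
$$C_0=\{x:\ 1\ge x_1\ge\dots\ge x_m\ge0\},\qquad A_0x=Tx-e_1.$$
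The set $C_0$ is a simplex with vertices $w_k=e_1+\dots+e_k$, $0\le k\le m$. In barycentric coordinates, (2) is the symmetric game in which the player naming the larger number wins. We have
$$A_0E_k\subseteq E_{k+1}\quad(k<m),\qquad A_0w_m=-e_m.\tag{6}$$

**Lemma 1.** *For every $\varepsilon>0$ there are a Hilbert norm on $\mathbb R^m$ and a $1$-strongly convex function $\varphi_0$ with Lipschitz gradient such that:*

*(a) $A_0$ is $1$-Lipschitz;*

*(b) $d(u,0)\le s_N+\varepsilon$ for all $u\in C_0$;*

*(c) if $x\in C_0\cap E_k$ and $a\in E_k$, then $\nabla\varphi_0(x)\in E_k$ and $\pi_x(a)\in E_k$.*

*Proof.* The matrix $Y=I-T^\top T/4$ has nonnegative entries and spectrum in $[0,1]$. The Taylor series of $\sqrt{1-t}$ converges on $[0,1]$, and all its coefficients after the first are negative. Hence $|T|=2(I-Y)^{1/2}$ has nonpositive entries off the diagonal.

For $\delta>0$ put $H=|T|+\delta I$ and $\|x\|^2=x^\top Hx$. The matrix $H^{-1/2}TH^{-1/2}$ has spectral norm at most $1$, which gives (a).

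Let $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise. Define
$$\varphi_0(x)=\frac12x^\top Hx+\delta\sum_{i<j}|H_{ij}|\,h\Bigl(x_i+\frac{x_j}\delta\Bigr).$$
This function is $1$-strongly convex and has a Lipschitz gradient. Both $\varphi_0$ and $\nabla\varphi_0$ vanish at $0$, so $d(u,0)=\varphi_0(u)$.

On $C_0$ we have $\delta h(x_i+x_j/\delta)\le x_j+\delta$. Since $H_{ij}+|H_{ij}|=0$ for $i\ne j$,
$$\varphi_0(w_k)\le\frac12\sum_{i\le k}H_{ii}+\delta\sum_{i<j}|H_{ij}|\le s_N+O(\delta).$$
By convexity, (b) holds for small $\delta$.

Let $x\in C_0\cap E_k$ and $j>k$. Since $h'(x_i)=x_i$ and $h'(0)=0$,
$$\partial_j\varphi_0(x)=\sum_{i\le k}(H_{ij}+|H_{ij}|)x_i=0.$$
So $\nabla\varphi_0(x)\in E_k$. Now let $y$ minimize $d(\cdot,x)-(a,\cdot)$ on $C_0\cap E_k$. The gradient $\xi$ of this function at $y$ lies in $E_k$. For $u\in C_0$, replacing the coordinates after the $k$-th by zeros gives a point $u'\in C_0\cap E_k$. Then $(\xi,u-y)=(\xi,u'-y)\ge0$, so $y=\pi_x(a)$. □

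**Theorem 1.** *Let $L,\sigma,\Theta,\varepsilon>0$, $J\ge N\ge1$ and $D\ge N+2J+2$. Consider a black-box method in $\mathbb R^D$ with $y_0=0$ that makes at most $N$ operator calls and at most $J$ calls in total. There is a problem in $\mathcal B$ with these constants, in which $C$ is a simplex and $\nabla\varphi$ is Lipschitz, such that*
$$G(\bar y)\ge\frac{L\Theta}{\sigma(s_N+\varepsilon)}.$$

*Proof.* First let $L=\sigma=1$ and $\Theta=s_N+\varepsilon$. For a $D\times m$ matrix $U$ with orthonormal columns $u_1,\dots,u_m$, write $x^\perp=x-UU^\top x$ and put
$$C=UC_0,\qquad Ax=UA_0(U^\top x),\qquad\varphi(x)=\varphi_0(U^\top x)+\tfrac12|x^\perp|^2.$$
Use the norm $(\|U^\top x\|^2+|x^\perp|^2)^{1/2}$. By Lemma 1, this problem has the required constants.

We choose the columns while the method runs. When the $k$-th operator query is submitted, choose $u_k$ orthogonal to the earlier columns and to all vectors submitted so far, including this query. When the method stops, choose the remaining columns in the same way and also orthogonal to $\bar y$. The bound on $D$ makes these choices possible.

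Suppose that $k$ operator calls have been answered. The vectors in the next query will be orthogonal to all $u_j$ with $j>k$. So their images under $U^\top$ lie in $E_k$ and are already known, and so is membership in $C$. By Lemma 1(c), the answer to a geometry call depends only on $u_1,\dots,u_k$. By (6), the answer to an operator call depends only on $u_1,\dots,u_{k+1}$. Hence all answers agree with the final problem.

Since $m>N$, we have $(u_m,\bar y)=0$. For $u=Uw_m$, formula (6) gives
$$G(\bar y)\ge(Au,\bar y-u)=(u_m,u-\bar y)=1.$$

For general constants put $t=\Theta/(s_N+\varepsilon)$. Repeat the argument with $\varphi$ multiplied by $t$, the norm by $\sqrt{t/\sigma}$, and $A$ by $Lt/\sigma$. □

**Remark 3.** With $\varphi_0(x)=|x|^2/2$, the same chain has $L=2$ and $\Theta=(N+1)/2$. This gives only $L\Theta/(\sigma(N+1))$. The factor $\pi/2$ comes from the choice of geometry.

To show that Theorem 1 is exact we need two inequalities. The first is the telescoping argument of [5, 6] with a general correction term.

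**Lemma 2.** *Let (5) hold for the indices $l+1,\dots,n$, with arbitrary $\lambda_i\in\mathbb R$ and $z_i\in E^*$. Let $u\in C$. Put $v_i=y_i-y_{i-1}$ for $i\le n$ and $v_{n+1}=u-y_n$. Then*
$$\sum_{i=l+1}^n\lambda_i(g_i,y_i-u)+\sum_{i=l+1}^{n+1}\Bigl(\frac\sigma2\|v_i\|^2+(z_{i-1},v_i)\Bigr)\le d(u,y_l)+(z_l,u-y_l).\tag{7}$$

*Proof.* Put $V_i=d(u,y_i)+(z_i,u-y_i)$. By (3),
$$\lambda_i(g_i,y_i-u)+d(y_i,y_{i-1})+(z_{i-1},v_i)\le V_{i-1}-V_i.$$
Sum over $i$, and apply strong convexity to $d(y_i,y_{i-1})$ and to $d(u,y_n)$. □

**Lemma 3.** *For a problem in $\mathcal B$, a real skew-symmetric matrix $\Omega$ of spectral norm at most $\kappa$, and any vectors $v_i$,*
$$\Bigl|\sum_{k<i}\Omega_{ki}(Kv_k,v_i)\Bigr|\le\frac{\kappa L}2\sum_i\|v_i\|^2.$$

*Proof.* The summand is symmetric in $k,i$ and vanishes for $k=i$. So the sum is half of the sum over all pairs. In orthonormal coordinates the latter is the quadratic form of $\Omega^\top\otimes K$, whose norm is at most $\kappa L$. □

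**Theorem 2.** *For every problem in $\mathcal B$ with $\sup_{u\in C}d(u,y_0)\le\Theta$, Algorithm 1 returns $\bar y\in C$ with*
$$G(\bar y)\le\frac{L\Theta}{\sigma s_N}.$$
*Hence this is the exact minimax gap on $\mathcal B$, over all dimensions, for black-box methods with $N$ operator calls and any fixed total budget $J\ge2N$.*

*Proof.* We have $2\sum_nQ_{n,n+1}=\operatorname{tr}(Q^\top T)=2s_N$, so $\sum_n\lambda_n=\sigma s_N/L$. Let $\Delta$ be diagonal, with the first $n$ entries equal to $1$ and the others equal to $-1$. Since $\Delta Q\Delta$ has spectral norm $1$,
$$\operatorname{tr}|T|\ge\operatorname{tr}\bigl((\Delta Q\Delta)^\top T\bigr)=\operatorname{tr}|T|-4Q_{n,n+1}.$$
Thus $\lambda_n\ge0$ and $\bar y\in C$.

Apply Lemma 2 with $l=0$ and $n=N$. By Lemma 3,
$$\sum_{i=1}^{N+1}(z_{i-1},v_i)=\frac\sigma L\sum_{k<i}Q_{ki}(Kv_k,v_i)\ge-\frac\sigma2\sum_{i=1}^{N+1}\|v_i\|^2.$$
Therefore $\sum_i\lambda_i(g_i,y_i-u)\le\Theta$. Since $(g_i,y_i-u)=(Au,y_i-u)$, the estimate follows. Theorem 1 gives the last statement. □

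**Remark 4.** Take $\lambda_n=\sigma/(2L)$, $z_0=0$ and $z_n=\lambda_n(g_n-g_{n-1})$ in Lemma 2. This recovers the known bound $2L\Theta/(\sigma N)$ for every monotone operator and every norm. So the asymptotic minimax constant of this wider class lies between $\pi/2$ and $2$.

We turn to the thresholds of Algorithm 2, starting with a sufficient condition for convergence.

**Lemma 4.** *Let $b_1=1$ and $b_2,\dots,b_r\in\mathbb R$. Define $c$ and $\kappa_b$ by*
$$\zeta c(\zeta)=1-(1-\zeta)^2\sum_{j=1}^rb_j\zeta^{j-1},\qquad\kappa_b=\max_\omega\Bigl|\sum_{j=1}^rb_j\sin j\omega\Bigr|.$$
*Then $\mu_{\mathcal B}(c)\ge1/(2\kappa_b)$. Also, $\mu_{\mathcal M}(2-\zeta)\ge1/2$.*

The second statement is essentially the argument of [5].

*Proof.* Algorithm 2 has the form (5) with $\lambda_n=\lambda$ and $z_n=\lambda\sum_jb_j(g_{n+1-j}-g_{n-j})$. Suppose that $\theta=\lambda L\kappa_b<\sigma/2$. In the notation of Lemma 2, put $R_l=\sum_{i=l-r+1}^l\|v_i\|^2$.

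Every skew-symmetric Toeplitz matrix with superdiagonals $b_1,\dots,b_r$ has norm at most $2\kappa_b$. Apply Lemma 3 to the index ranges $[l-r+1,n+1]$ and $[l-r+1,l]$ and subtract. This gives
$$\sum_{i=l+1}^{n+1}(z_{i-1},v_i)\ge-\theta\sum_{i=l+1}^{n+1}\|v_i\|^2-2\theta R_l.$$
For $r=1$ we have $c=2-\zeta$ and $\kappa_b=1$. The same inequality then holds in $\mathcal M$, because $|(z_{i-1},v_i)|\le\lambda L\|v_{i-1}\|\|v_i\|$.

For $u\in S=S^d$, inequality (7) now yields
$$\Bigl(\frac\sigma2-\theta\Bigr)\Bigl(\|u-y_n\|^2+\sum_{i=l+1}^n\|v_i\|^2\Bigr)\le d(u,y_l)+(z_l,u-y_l)+2\theta R_l.\tag{8}$$
So $(y_n)$ is bounded, $y_n-y_{n-1}\to0$, $z_n\to0$ and $R_n\to0$. Since $\nabla\varphi$ is continuous on $C$, passing to the limit in (3) shows that any cluster point $y^*$ lies in $S$. Put $u=y^*$ in (8) and let $l\to\infty$ along a subsequence with $y_l\to y^*$. The right side tends to zero, so $y_n\to y^*$. □

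The next lemma gives a necessary condition. Its proof constructs a periodic orbit or an unbounded orbit whenever the condition fails.

**Lemma 5.** *Let $\mu>0$.*

*(a) If $\mu\le\mu_{\mathcal B}(c)$, there is a p.g.f. $q$ such that on the unit circle*
$$\mu\,\bigl|\operatorname{Im}(\zeta qc)\bigr|\le\operatorname{Re}\bigl((1-\zeta)q\bigr).\tag{9}$$

*(b) If $\mu\le\mu_{\mathcal M}(c)$, there are p.g.f.'s $q,\chi$ such that on the unit circle*
$$\mu\,\bigl||\chi|^2-\zeta qc\bigr|\le\operatorname{Re}\bigl((1-\zeta)q\bigr).\tag{10}$$
*Moreover, either $\chi\equiv1$ or $\chi$ has infinitely many nonzero coefficients.*

*Proof.* Put $f(\zeta)=\zeta c(\zeta)/(1-\zeta)$ and $\gamma=-\frac12-c'(1)$. Then
$$f(e^{i\omega})=i/\omega+\gamma+O(\omega),\qquad\omega\to0.\tag{11}$$

*Step 1: $\gamma\ge0$.* Take $C=E=\mathbb C$, $\varphi(x)=|x|^2/2$, $\lambda=1$ and $Ax=itx$ with small $t>0$. The sequence $y_n=w^n$ is a run of Algorithm 2 if $w=1-itc(1/w)$. This equation has a root $w=1-it+c'(1)t^2+O(t^3)$, for which $|w|^2=1-2\gamma t^2+O(t^3)$. If $\gamma<0$, the run is unbounded for all small $t$. Both thresholds are then zero, contrary to the assumption.

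*Step 2: periodic orbits.* Let $\Lambda=[-i\mu,i\mu]$ in case (a), and $\Lambda=\{a\in\mathbb C:|a|\le\mu\}$ in case (b). Fix $P\ge2$. We claim that there is no finite family of $P$-th roots of unity $\zeta_j\ne1$, numbers $a_j\in\Lambda$ and weights $\nu_j>0$ with $\sum\nu_j=1$ such that
$$\sum_j\nu_j\operatorname{Re}\bigl[(1-\zeta_j^k)(1+a_jf(\zeta_j))\bigr]<0,\qquad k=1,\dots,P-1,\tag{12}$$
and, in case (b), also
$$\sum_j\nu_j\operatorname{Re}a_j>0.\tag{13}$$

Suppose there is one. The inequalities are strict, so we may assume $\max|a_j|<\mu$. In the complex coordinate space, regarded as a real Euclidean space, put
$$B=\operatorname{diag}(a_j),\qquad y_n=(\sqrt{\nu_j}\,\zeta_j^{-n})_j,\qquad\eta_n=-\operatorname{diag}(a_jf(\zeta_j))\,y_n.$$
These sequences have period $P$, and
$$\eta_n=\eta_{n-1}-\sum_{k=0}^rc_kBy_{n-1-k}.\tag{14}$$

The left side of (12) equals $(\eta_n-y_n,y_{n+k}-y_n)$. Hence the $P$ points $y_n$ are distinct, and the convex function
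$$\psi(x)=\max_n(\eta_n-y_n,x-y_n)$$
is affine near each $y_n$, with gradient $\eta_n-y_n$. Convolve $\psi$ with a smooth probability density of small support and add $|x|^2/2$. We obtain a smooth $1$-strongly convex function $\varphi$ with $\nabla\varphi(y_n)=\eta_n$.

By (14), $(y_n)$ is a nonconvergent run of Algorithm 2 with $C=E$, $A=B$ and $\lambda=1$. In case (a), $B$ is skew-symmetric and $\|B\|<\mu$, a contradiction.

In case (b) we modify the operator. Add a real coordinate $t$, write $w=(x,t)$, and add $t^2/2$ to $\varphi$. For large $R$ let $\Gamma=\{(y_n,R)\}_n$. Put $\Pi x=x$ for $|x|\le1$ and $\Pi x=(2-|x|)_+x/|x|$ otherwise. This map is nonexpansive and has compact support. Put
$$\ell(x)=(B\Pi x,x),\qquad\ell_-=\max(-\ell,0),\qquad\tau(t)=\min(t_+/R,1),$$
$$Aw=\Bigl(\tau(t)^2B\Pi x,\ \frac{\tau(t)\ell_-(x)}R\Bigr)+\frac{\min(1,\operatorname{dist}(w,\Gamma))}R\cdot\frac w{1+|w|}.$$
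The function $\ell$ is bounded and Lipschitz, so $A$ is Lipschitz with constant $\|B\|+O(1/R)$. This is below $\mu$ for large $R$. By (13), $\ell(y_n)>0$. Thus $A(y_n,R)=(By_n,0)$, and $\Gamma$ is again a periodic orbit.

The pairing of the first term of $Aw$ with $w$ is at least $\tau(t)^2\max(\ell(x),0)$, which is positive on $\Gamma$. The pairing of the second term with $w$ is positive off $\Gamma\cup\{0\}$. Hence $(Aw,w)>0$ for all $w\ne0$, and $S=S^d=\{0\}$. This contradiction proves the claim.

*Step 3: separation.* For a single pair $(\zeta,a)$, form the vector of the $P-1$ real parts in (12), with the extra coordinate $-\operatorname{Re}a$ in case (b). By Step 2, the convex hull of these vectors misses the open negative orthant. So there are $p_1,\dots,p_{P-1},\rho\ge0$, not all zero, with $\rho=0$ in case (a), such that
$$\operatorname{Re}M(\zeta)+\operatorname{Re}\bigl[a(M(\zeta)f(\zeta)-\rho)\bigr]\ge0,\qquad M(\zeta)=\sum_kp_k(1-\zeta^k),$$
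for all $a\in\Lambda$ and all $P$-th roots of unity $\zeta\ne1$.

The $p_k$ cannot all vanish, since then $\rho=0$ as well. Normalize them to have sum $1$, and replace the indices by their residues in $(-P/2,P/2]$. In both cases we get
$$\mu|\operatorname{Im}(Mf)|\le\operatorname{Re}M,\tag{15}$$
and in case (b) we get
$$\mu|Mf-\rho|\le\operatorname{Re}M.\tag{16}$$

*Step 4: the limit $P\to\infty$.* At $\zeta=e^{i\omega}$ with $\omega=2\pi/P$, relations (11) and (15) give $\operatorname{Re}M\le\kappa\omega|\operatorname{Im}M|$ for large $P$, with $\kappa$ independent of $P$. Also
$$(\operatorname{Im}M)^2\le\sum_kp_k\sin^2k\omega\le2\operatorname{Re}M.$$
Hence $\operatorname{Re}M\le2\kappa^2\omega^2$. Since $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$, we obtain $\sum_kk^2p_k\le\pi^2\kappa^2$. In case (b), inequality (16) at a root with $\operatorname{Re}\zeta\le0$ bounds $\rho$ uniformly.

Along a subsequence, $\rho$ converges and $p$ converges in $\ell_1(\mathbb Z)$. The limit is a distribution on $\mathbb Z\setminus\{0\}$ with finite first and second moments $m_1$ and $m_2\ge1$. The functions $M$ converge uniformly. So (15), and in case (b) also (16), hold for the limit at every $\zeta\ne1$ of the circle.

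As $\omega\to0$, we have $M=-im_1\omega+m_2\omega^2/2+o(\omega^2)$. By (11),
$$Mf=m_1+i\omega(m_2/2-\gamma m_1)+o(\omega).$$
Now (15) forces $m_2=2\gamma m_1$, so $m_1>0$ by Step 1. In case (b), (16) forces $\rho=m_1$.

*Step 5: factorization.* Apply (4) to $p$. Dividing by $1-\zeta$ and letting $\zeta\to1$ gives $m_1=\alpha'(1)(1-\beta(1))$. The functions
$$\chi(\zeta)=\frac{1-\beta(1)}{1-\beta(\zeta)},\qquad q(\zeta)=\chi(\zeta)\,\frac{1-\alpha(\zeta)}{\alpha'(1)(1-\zeta)}$$
are p.g.f.'s, and $|\chi|^2M=m_1(1-\zeta)q$ on the circle. Multiplying (15) and (16) by $|\chi|^2/m_1$ gives (9) and (10). Finally, $\chi=(1-\beta(1))\sum_{j\ge0}\beta^j$ equals $1$ if $\beta$ is constant, and has infinitely many nonzero coefficients otherwise. □

We can now find both barriers. In the proofs we write $\zeta=e^{i\omega}$ and $W=\operatorname{Re}((1-\zeta)q)$. By Lemma 5, $W\ge0$.

**Theorem 3.** *The supremum of $\mu_{\mathcal B}(c)$ over all real polynomials with $c(1)=1$ equals $2/\pi$.*

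*Proof.* Let $0<\mu\le\mu_{\mathcal B}(c)$, and take $q=\sum q_k\zeta^k$ from Lemma 5(a). For $0<t<1$ and $0<\omega<\pi$,
$$0\le k_t(\omega):=2\sum_{j\ge1}t^j\sin j\omega=\frac{2t\sin\omega}{|1-t\zeta|^2}\le\cot\frac\omega2.$$
The series $\zeta qc$ has real coefficients and no constant term. Therefore, by (9),
$$\mu\,t\,q(t)c(t)=\frac\mu\pi\int_0^\pi\operatorname{Im}(\zeta qc)\,k_t\,d\omega\le\frac1\pi\int_0^\pi W\cot\frac\omega2\,d\omega.$$
Furthermore,
$$W\cot\frac\omega2=\sum_{k\ge0}q_k\bigl(\sin k\omega+\sin(k+1)\omega\bigr).$$
The integral of the $k$-th bracket over $[0,\pi]$ is $2/j\le2$, where $j$ is the odd one of $k,k+1$. Letting $t\to1$ gives $\mu\le2/\pi$.

For the reverse inequality take $b_j=(r+1-j)/(rj)$ for odd $j\le r$, and $b_j=0$ for even $j$. Then $\sum b_j\sin j\omega$ is $(r+1)/r$ times a Fejér mean of $\frac\pi4\operatorname{sign}\sin\omega$. So $\kappa_b\le\frac\pi4\cdot\frac{r+1}r$, and Lemma 4 gives $\mu_{\mathcal B}(c)\ge\frac2\pi\cdot\frac r{r+1}$. □

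**Theorem 4.** *For every real polynomial with $c(1)=1$ we have $\mu_{\mathcal M}(c)\le1/2$. Equality holds if and only if $c(\zeta)=2-\zeta$.*

*Proof.* Let $0<\mu\le\mu_{\mathcal M}(c)$. Take $q,\chi$ from Lemma 5(b) and put $F=|\chi|^2-\zeta qc$. Denote the mean over the unit circle by $\langle\cdot\rangle$.

By the Poisson formula, $\langle W|1-t\zeta|^{-2}\rangle=q(t)/(1+t)$ for $0<t<1$. As $t\to1$, the function $t|1-t\zeta|^{-2}$ increases to $|1-\zeta|^{-2}$. Hence $\langle W|1-\zeta|^{-2}\rangle=1/2$.

Let $Z$ be the difference of two independent random variables with p.g.f. $\chi$. The series $\zeta qc$ contains only positive powers, so
$$\langle F(1-t\zeta)^{-2}\rangle=\sum_{k\ge0}(k+1)t^k\,\mathbb P(Z=-k).$$
By (10), dominated convergence applies on the left as $t\to1$. Since $Z$ is symmetric,
$$\langle F(1-\zeta)^{-2}\rangle=\tfrac12\,\mathbb E\bigl[(1+Z)_++(1-Z)_+\bigr]\ge1,$$
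with equality only if $|Z|\le1$ almost surely. Using (10) again, we obtain
$$\mu\le\mu\langle F(1-\zeta)^{-2}\rangle\le\langle W|1-\zeta|^{-2}\rangle=\tfrac12.\tag{17}$$

Now let $\mu=\mu_{\mathcal M}(c)=1/2$, so that both inequalities in (17) are equalities. The first shows that $Z$ is bounded, and hence $\chi\equiv1$. The second gives $F(1-\zeta)^{-2}=2W|1-\zeta|^{-2}$, that is, $F=-2\zeta W$. Thus
$$2W=qc-\bar\zeta.$$
The left side is real, and $qc$ is a power series with real coefficients and value $1$ at $\zeta=1$. Comparing Fourier coefficients gives $qc=2-\zeta$. Then $W=\operatorname{Re}(1-\zeta)$, so $q\equiv1$ and $c=2-\zeta$. The converse follows from Lemma 4. □

**Remark 5.** Since $\mathcal B\subset\mathcal P\subset\mathcal M$, for the pseudo-monotone problems of [1] we have
$$\frac12\le\sup_c\mu_{\mathcal P}(c)\le\frac2\pi.$$
No choice of memory and coefficients in Algorithm 2 enlarges the constant $\sqrt2-1$ of [1] by a factor of $1.54$.

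## 5. Examples

For $N=2$ we have $Q=T/\sqrt2$ and $s_2=\sqrt2$. With $\lambda=\sigma/(\sqrt2L)$, Algorithm 1 becomes
$$y_1=\pi_{y_0}(-\lambda g_0),\qquad y_2=\pi_{y_1}(-\lambda(2g_1-g_0)),\qquad\bar y=\frac{y_1+y_2}2.$$
So for two evaluations the optimal method uses Popov's coefficients with an enlarged step.

In Lemma 4 take $(b_1,b_2,b_3)=(1,0,1/6)$. Then $\kappa_b=\max_{|t|\le1}|\frac32t-\frac23t^3|=\sqrt3/2$, and the scheme is
$$y_{n+1}=\pi_{y_n}\Bigl(-\lambda\bigl(2g_n-\tfrac76g_{n-1}+\tfrac13g_{n-2}-\tfrac16g_{n-3}\bigr)\Bigr).$$
On problems in $\mathcal B$ with $C^o=C$, it converges for all $\lambda<\sigma/(\sqrt3L)$. By Theorem 4, it fails on some problem in $\mathcal M$ with a step smaller than $\sigma/(2L)$.

## 6. Conclusion

For bilinear problems with Hilbert norms, the exact minimax gap of deterministic black-box mirror methods in high dimension is $L\Theta/(\sigma s_N)$. On the same class, the step-size barrier of Algorithm 2 is $2\sigma/(\pi L)$. Both obstructions also apply to the wider class considered in [1]. Under the hypothesis $S=S^d$ alone, the barrier is $\sigma/(2L)$, and every change of Popov's coefficients lowers the threshold.

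Two constants remain undetermined. The complexity constant for general monotone operators and arbitrary norms lies in $[\pi/2,2]$. The step-size barrier for pseudo-monotone operators lies in $[1/2,2/\pi]$. Theorem 1 does not cover randomized methods or methods that are given the norm. All our lower bounds are worst cases over $\varphi$, so a particular function, such as the entropy, may allow better constants.
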